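# The Many-Receiver Capacity of the Adversarial Wiretap Channel with Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial wiretap channel of Wang and Safavi-Naini, an adversary reads a fraction $\rho_r$ of a codeword and adds errors to a fraction $\rho_w$, touching a fraction $\rho$ in all. They showed that free public discussion raises the large-alphabet secrecy capacity to $1-\rho$. We determine how much of this gain survives when one message is broadcast to $K$ honest receivers, and the adversary has one read set but a separate write set for each receiver. Over large alphabets the capacity tends, as $K\to\infty$, to
$$\max\Big\{0,\ 1-\rho_r-\rho_w,\ 1-\tfrac12\Big(\rho+\rho_r+\sqrt{(\rho-\rho_r)(\rho+3\rho_r)}\Big)\Big\}.$$
If only the bound $\rho$ is imposed, the limit is $\max\{0,1-4\rho/3\}$. The upper bound holds for every alphabet and any amount of public interaction, provided the average codeword length grows. A perfectly secret protocol in which each receiver speaks once attains the limit.

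The proofs also give a threshold in secret sharing. Suppose each authorized set has at least $\gamma N$ of the $N$ parties outside each forbidden set. For fixed $\gamma>1/4$, long secrets can always be shared with total share size $O(1)$ times the secret size. For fixed $\gamma<1/4$, some structures need $\Omega(\sqrt N)$ times the secret size.

## 1 Introduction

Wyner [18] showed that noise on an eavesdropper's channel can take the place of a shared key. Ozarow and Wyner [11] let the eavesdropper choose which symbols she sees. Wang and Safavi-Naini [16] also let her jam. In their adversarial wiretap (AWTP) channel, Eve reads a fraction $\rho_r$ of the codeword and adds errors to a fraction $\rho_w$. Over large alphabets its secrecy capacity is $\max\{0,1-\rho_r-\rho_w\}$.

In [17] they added a free, authenticated public discussion (PD) channel. If the read and write sets together cover a fraction $\rho$ of the codeword, the capacity becomes $1-\rho$. Secure communication is then possible even for $\rho_r=\rho_w=0.9$, as long as $\rho<1$.

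**Motivation.** For one receiver the rate $1-\rho$ cannot be improved. But the sender suggested in [17] is a base station, and a base station usually has many receivers, which a jammer may affect differently. Suppose the link to each receiver is an AWTP channel with parameters $(\rho_r,\rho_w,\rho)$. Any one receiver can be served at rate $1-\rho$. Can they all be sent a common message at that rate?

For independent random erasures the corresponding answer is yes: additional receivers cost nothing [7]. We show that the adversarial channel behaves differently, and we find exactly the rate that can be guaranteed regardless of the number of receivers.

### 1.1 Our work

**Model and Definitions.** Alice broadcasts to $K$ honest receivers, and everyone may use the PD channel. We describe Eve's limits by a convex *budget* $\mathcal B$, which includes the parameters of [17] as a special case. The capacity is denoted $\mathsf C_K(\mathcal B)$. As in [17], the alphabet may grow with the transmission length and public bits are not charged. We require the average codeword length to grow, and the limit in $K$ is taken after the limit in the length.

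**Bounds.** We define a number $s(\mathcal B)$ by a two-variable optimization and prove
$$1-s(\mathcal B)\ \le\ \mathsf C_K(\mathcal B)\ \le\ 1-s(\mathcal B)+O\Big(\Big(\frac{\log\log K}{\log K}\Big)^{1/4}\Big).$$
For the parameters $(\rho_r,\rho_w,\rho)$ this gives
$$\lim_{K\to\infty}\mathsf C_K=\max\Big\{0,\ 1-\rho_r-\rho_w,\ 1-\frac{\rho+\rho_r+\sqrt{(\rho-\rho_r)(\rho+3\rho_r)}}2\Big\}.\tag{1}$$
The first two terms give the rate available with no discussion at all. When $\rho_r+\rho_w\ge1$, the limit is positive exactly when $\rho<1-\rho_r+\rho_r^2$. In the example $\rho_r=\rho_w=0.9$, the condition $\rho<1$ becomes $\rho<0.91$.

If $\rho_r+\rho_w>1$ and $\rho>1-\rho_r+\rho_r^2$, we prove the faster decay $\mathsf C_K=O(1/\sqrt{\log K})$. These estimates concern very large $K$, but some loss occurs at once. Two receivers already force the capacity below $1-\rho$, unless $\rho\in\{\rho_r,\ \rho_r+\rho_w,\ 1\}$.

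**Construction of a broadcast protocol.** Alice sends random symbols and the receivers return hash values, as in [17]. The error patterns that she learns constrain the possible read sets. She assigns weights to the positions so that every receiver's correct positions outweigh every possible read set. She then shares the message according to these weights. The protocol has perfect secrecy and approaches rate $1-s(\mathcal B)$ for every $K$.

### 1.2 Relation with Secret Sharing

In a ramp scheme [3], authorized sets are larger than forbidden sets by $\gamma N$, and the shares together need only be $1/\gamma$ times as long as the secret. The broadcast problem leads to a weaker promise: $|G\setminus R|\ge\gamma N$ for every authorized $G$ and forbidden $R$.

In Section 6 we show that the worst-case rate under this promise tends to $\max\{0,(4\gamma-1)/3\}$ as $N\to\infty$. For fixed $\gamma<1/4$, some structures force a total share size of $\Omega(\sqrt N)$ times the secret size. This lower bound covers nonlinear schemes and secrets of any length.

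### 1.3 Related Work

Public discussion for wiretap channels goes back to Maurer [8]. The hash test in our protocol is that of [17], which builds on Shi et al. [14]. Giving a party several polynomial shares according to its weight is due to Shamir [13]. Weighted ramp schemes are studied in [2].

The closest work on several receivers is by Jafari Siavoshani et al. [7] and by Sun [15]. Sun studies secure groupcast from pre-shared keys with several eavesdroppers. He shows that the bound obtained from one receiver and one eavesdropper at a time is often tight. He also gives a five-key instance in which that bound is $2$ and the capacity is $5/3$. Our two-receiver bound embeds his instance in the AWTP channel.

Our upper bounds use the polymatroid method, as in Csirmaz's bound on share sizes [6]. Threshold-gap bounds such as [4] concern threshold structures and depend on the share alphabet, whereas ours do not.

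We also use a Gaussian comparison inequality of Slepian type [12, 9]. Adamczyk, Ueltzen and Vondrák [1] apply such a comparison to submodular functions. They round almost orthogonal vectors with a Gaussian and compare the result with equicorrelated Gaussians. Lemma 3 below is a two-sided form of that device, which we do not claim as new. Low-rank Gaussians with small covariances were used earlier for pseudorandom generators [5], and the polynomial design we use is from [10]. Our contribution is to derive secrecy bounds from these tools and to match them with a protocol.

### 1.4 Organization

Sections 2 and 3 define the channels and the protocols. Section 4 proves the upper bounds and Section 5 gives the construction. Section 6 treats secret sharing, and Section 7 lists open questions. Deferred proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathsf H$ for Shannon entropy and $\mathbf{SD}$ for statistical distance. The symbol $\log$ denotes the base two logarithm. For a vector $\mu$ and a set $S$, let $\mu(S)=\sum_{i\in S}\mu_i$. Juxtaposition of sets denotes union.

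A set function $g$ is *submodular* if $g(A)+g(B)\ge g(AB)+g(A\cap B)$. A *polymatroid* is a nondecreasing submodular function $h$ with $h(\emptyset)=0$. We put $h(A|B)=h(AB)-h(B)$. Then
$$0\le h(A|BS)\le h(A|B)\le h(A|BS)+h(S).$$
The joint entropies of finitely many random variables, conditioned on a further variable, form a polymatroid.

We use Hoeffding's inequality in the following form. A sum of at most $n$ independent indicators exceeds its mean by more than $\eta n$ with probability at most $e^{-2\eta^2n}$. The same bound holds below the mean.

### 2.1 Channel Models

**Definition 1.** A *budget* is a nonempty compact convex set $\mathcal B\subseteq[0,1]^3$ that is closed under decreasing coordinates within $[0,1]^3$.

**Definition 2.** In one invocation of the *$K$-receiver AWTP channel with budget $\mathcal B$*, Alice sends $x\in\Sigma^N$, where $\Sigma$ is a finite abelian group with $|\Sigma|\ge2$. Eve adaptively reads the symbols in a set $R\subseteq[N]$. For each $k\in[K]$ she chooses a set $W_k$ and an error vector $e_k$ that vanishes outside $W_k$. Receiver $k$ obtains $x+e_k$. The sets must satisfy
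$$\tfrac1N\big(|R|,\ |W_k|,\ |W_k\setminus R|\big)\in\mathcal B\qquad\text{for every }k.$$

The *PD channel* delivers a message unchanged, with its sender's identity, to all parties and to Eve.

Two budgets are of particular interest.

- For $\max\{\rho_r,\rho_w\}\le\rho\le\min\{1,\rho_r+\rho_w\}$, let
$$\mathcal B(\rho_r,\rho_w,\rho)=[0,\rho_r]\times[0,\rho_w]\times[0,\rho-\rho_r].$$
Each link is then the channel of [17], with the set sizes taken as upper bounds. Error components may be zero, as they may for the uniform-noise adversary of [17].
- Let $\mathcal B^\cup(\rho)=\{(b_1,b_2,b_3)\in[0,1]^3: b_1+b_3\le\rho\}$. This imposes only $|R\cup W_k|\le\rho N$.

Our results are expressed through
$$s(\mathcal B)=\max\big\{s\in[0,1]:\ s\cdot\big(p,\ 1-p,\ (1-p)^2\big)\in\mathcal B\ \text{ for some }p\in[0,1]\big\}.\tag{2}$$
The triple in (2) is the cost of a simple attack on a fraction $s$ of the codeword. Inside this region Eve reads a fraction $p$. She also leaves each receiver a fraction $p$, placed independently of what she reads. We will show that with enough receivers she can make such a region useless.

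**Lemma 1.** We have $s(\mathcal B^\cup(\rho))=\min\{1,4\rho/3\}$, and $1-s(\mathcal B(\rho_r,\rho_w,\rho))$ equals the right side of (1).

*Proof.* The first claim holds because $p+(1-p)^2$ has minimum $3/4$.

For the second, put $r=sp\in[0,s]$. The constraints become $r\le\rho_r$, $s-r\le\rho_w$ and $(s-r)^2\le s(\rho-\rho_r)$. The value $s=\rho_r$ is feasible, and for $s\ge\rho_r$ the best choice is $r=\rho_r$. It remains to require $s\le1$, $s\le\rho_r+\rho_w$, and that $s$ be at most the larger root of $s^2-(\rho+\rho_r)s+\rho_r^2$. ∎

## 3 Broadcast $\mathsf{AWTP_{PD}}$ Protocol

Alice holds a message from a set $\mathcal M$, and all parties have independent private coins. A protocol is a finite sequence of message rounds, with speakers and lengths fixed in advance. In each round either Alice invokes the AWTP channel, or some party uses the PD channel. Eve may choose new sets in every invocation. We write $\ell_c$ for the number of AWTP invocations and $N=N_1+\dots+N_{\ell_c}$ for their total length.

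**Definition 3.** An *$(\epsilon,\delta)$-protocol* has the following properties against every adversary within the budget.

1. *Secrecy:* Eve's views for any two messages are at statistical distance at most $\epsilon$.
2. *Reliability:* for every message, all $K$ receivers output it with probability at least $1-\delta$.

Its rate is $\log|\mathcal M|/(N\log|\Sigma|)$.

**Definition 4.** The capacity $\mathsf C_K(\mathcal B)$ is the supremum of the limiting rates of sequences of $(\epsilon,\delta)$-protocols with $\epsilon\to0$, $\delta\to0$ and $N/\ell_c\to\infty$. The alphabet may vary along the sequence.

Some condition on codeword lengths is necessary. If $\rho<1$, Eve cannot touch a codeword of length one.

## 4 Bounds on Broadcast $\mathsf{AWTP_{PD}}$ Protocols

We prove a general upper bound on the rate, a stronger bound inside the region where the limit is zero, and a bound for two receivers.

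### 4.1 Upper Bound on Rate

**Theorem 1.** For every budget $\mathcal B$, as $K\to\infty$,
$$\mathsf C_K(\mathcal B)\le1-s(\mathcal B)+O\Big(\Big(\frac{\log\log K}{\log K}\Big)^{1/4}\Big).$$
The implied constant depends only on $\mathcal B$.

Step 1 of the proof turns a protocol into a polymatroid. Step 2 builds a small family of sets that polymatroids cannot distinguish, on average, from a truly random set. In Step 3 Eve leaves one set of the family to each receiver and reads a truly random set. Because the family is small, her set is nearly independent of all its members, so she stays within budget. Yet she learns almost as much as the receivers do.

*Proof.*

**Step 1.** We describe attacks that treat whole blocks of positions alike.

**Definition 5.** A *$K$-pattern* consists of weights $\mu_1,\dots,\mu_n\ge0$ with $\mu_0:=1-\mu([n])\ge0$, and a nonempty family $\mathcal W$ of at most $K$ subsets of $[n]$. A set $R\subseteq[n]$ is *legal* if
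$$(\mu(R),\mu(W),\mu(W\setminus R))\in\mathcal B\qquad\text{for all }W\in\mathcal W.$$
We require that some legal set exist. The pattern *supports rate $C$* if there is a polymatroid $h$ on $[n]\cup\{M\}$ such that

- (P1) $h(i)\le\mu_i$ for all $i\in[n]$, and $h(M)\le C$;
- (P2) $h(M\,|\,[n]\setminus W)=0$ for all $W\in\mathcal W$;
- (P3) $h(M|R)\ge C-\mu_0$ for all legal $R$.

**Lemma 2.** If $0<C<\mathsf C_K(\mathcal B)$, then every $K$-pattern supports rate $C$.

The proof is in Appendix A.1.

**Step 2.** Fix $0<p<1$, a prime $m\ge5$ and an integer $n$ with $m^2+1\le n\le m^4$. Put $\Delta=m^2+1$ and $\kappa=3/m$. Choose distinct polynomials $\pi_1,\dots,\pi_n$ of degree at most $3$ over $\mathbb F_m$.

Let $\xi_{a,b}$ for $a,b\in\mathbb F_m$, and $\zeta_0,\dots,\zeta_n$, be independent standard Gaussians. Define
$$U_i=\frac1{\sqrt m}\sum_{a\in\mathbb F_m}\xi_{a,\pi_i(a)}.$$
Choose $\theta$ with $\Pr[\zeta_0\le\theta]=p$. For $0\le t<1$ define the random sets
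$$\mathbf G_t=\{i\in[n]:\sqrt t\,\zeta_0+\sqrt{1-t}\,U_i\le\theta\},\qquad
\mathbf R_t=\{i\in[n]:\sqrt t\,\zeta_0+\sqrt{1-t}\,\zeta_i\le\theta\}.$$
In particular, $\mathbf R_0$ contains each element independently with probability $p$.

**Lemma 3.** The following hold, where in (b) and (d) we assume $t+\kappa<1$.

(a) All values of all the sets $\mathbf G_t$ lie in one family $\mathcal H$ with $|\mathcal H|\le(en/\Delta)^\Delta$.

(b) Every submodular $g$ on $[n]$ satisfies $\mathbb E\,g(\mathbf R_{t+\kappa})\le\mathbb E\,g(\mathbf G_t)\le\mathbb E\,g(\mathbf R_t)$.

(c) $\mathbb E|\mathbf R_t\,\triangle\,\mathbf R_0|\le n\sqrt t$.

(d) $\mathbb E\big||\mathbf G_t|-pn\big|\le n\sqrt{t+\kappa}+\sqrt n$.

The proof is in Appendix A.2.

**Step 3.** Let $(s,p)$ attain the maximum in (2).

If $p\in\{0,1\}$, take $n=1$ and $\mu_1=s$. Let $R=\emptyset$ when $p=0$ and $R=\{1\}$ when $p=1$, and let $\mathcal W=\{[1]\setminus R\}$. Then $R$ is legal, and (P2) and (P3) show that no rate above $1-s$ is supported.

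Now let $0<p<1$. Take a large prime $m$ and set
$$n=m^4,\qquad \eta=m^{-1/2},\qquad s'=\frac{s}{1+\eta/\min\{p,(1-p)^2\}},\qquad \mu_i=\frac{s'}n .$$
For each $G\in\mathcal H$ fix a superset $\hat G$ of size $\max\{|G|,\lceil pn\rceil\}$. Let $\mathcal W=\{[n]\setminus\hat G:G\in\mathcal H\}$. This family has at most $n^\Delta$ members, each of size at most $(1-p)n$.

By Hoeffding's inequality, except with probability $(n^\Delta+1)e^{-2m^3}$,
$$|\mathbf R_0|\le(p+\eta)n\quad\text{and}\quad|W\setminus\mathbf R_0|\le((1-p)^2+\eta)n\ \text{ for all }W\in\mathcal W .$$
By the choice of $s'$, these inequalities make $\mathbf R_0$ legal. For large $m$ the exceptional probability is at most $\eta$.

Suppose this pattern supports a rate $C\ge1-s'$ through a polymatroid $h$. For $S\subseteq[n]$ put
$$g(S)=h(SM),\qquad\phi(S)=h(M|S)=g(S)-h(S).$$
Both $g$ and $h$ are submodular on $[n]$. From (P3) and $\phi\ge0$ we get
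$$\mathbb E\,\phi(\mathbf R_0)\ge(1-\eta)(C-1+s').\tag{3}$$

By (P1), $g(S)\le g(S')+|S\setminus S'|/n$ for all $S,S'$. Parts (c) and (b) of Lemma 3 therefore give
$$\mathbb E\,g(\mathbf R_0)\le\mathbb E\,g(\mathbf R_\kappa)+\sqrt\kappa\le\mathbb E\,g(\mathbf G_0)+\sqrt\kappa,\qquad\mathbb E\,h(\mathbf R_0)\ge\mathbb E\,h(\mathbf G_0).$$
Subtracting,
$$\mathbb E\,\phi(\mathbf R_0)\le\mathbb E\,\phi(\mathbf G_0)+\sqrt\kappa.\tag{4}$$

For $G\in\mathcal H$, (P2) gives $\phi(\hat G)=0$. Hence $\phi(G)\le|\hat G\setminus G|/n\le(||G|-pn|+1)/n$. By Lemma 3(d),
$$\mathbb E\,\phi(\mathbf G_0)\le\sqrt\kappa+2/\sqrt n.\tag{5}$$

Since $s'=s-O(\eta)$, inequalities (3)–(5) show that every rate $C$ supported by the pattern satisfies
$$C\le1-s+O(m^{-1/2}).\tag{6}$$

The pattern is a $K$-pattern whenever $4(m^2+1)\log m\le\log K$. By Bertrand's postulate this allows a prime $m=\Omega(\sqrt{\log K/\log\log K})$. Lemma 2 completes the proof. ∎

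The attack is nonadaptive, and its errors are uniform noise.

### 4.2 Faster Decay when the Limit is Zero

**Theorem 2.** For the budget $\mathcal B(\rho_r,\rho_w,\rho)$ with $\rho_r+\rho_w>1$ and $\rho>1-\rho_r+\rho_r^2$, we have $\mathsf C_K=O(1/\sqrt{\log K})$.

Theorem 1 used the Gaussian comparison once. The next lemma comes from using it at about $\sqrt n$ values of $t$ and adding the results.

**Lemma 4.** For $p,\nu\in(0,1)$ there is $c>0$ such that, for all large $n$, there are nonempty families $\mathcal G,\mathcal R$ of subsets of $[n]$ with the following properties.

1. All $G\in\mathcal G$ and $R\in\mathcal R$ satisfy
$$\big||G|-pn\big|\le\nu n,\qquad\big||R|-pn\big|\le2\nu n,\qquad\big||G\cap R|-p^2n\big|\le3\nu n.$$
2. Let $h$ be a polymatroid on $[n]\cup\{M\}$ with $h(M|G)=0$ for all $G\in\mathcal G$ and $h(M|R)=h(M)$ for all $R\in\mathcal R$. Then $\sum_{i=1}^n h(i)\ge c\sqrt n\,h(M)$.

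The proof is in Appendix A.3.

*Proof of Theorem 2.* The second hypothesis says that $(1-\rho_r)^2<\rho-\rho_r$. So we can choose $p\in(0,\rho_r)$ close to $\rho_r$, and then a small $\nu>0$, such that
$$p+2\nu\le\rho_r,\qquad1-p+\nu\le\rho_w,\qquad(1-p)^2+6\nu\le\rho-\rho_r.$$
Apply Lemma 4 with $n=\lfloor\log K\rfloor$. Let $\mu_i=1/n$, and let $\mathcal W$ consist of the complements of the sets in $\mathcal G$. Then $|\mathcal W|\le2^n\le K$.

For $W=[n]\setminus G$ we have $|W\setminus R|=n-|G|-|R|+|G\cap R|$, so every $R\in\mathcal R$ is legal. Suppose rate $C$ is supported. Since $\mu_0=0$, (P1) and (P3) force $h(M|R)=h(M)=C$ on $\mathcal R$. Lemma 4 gives $1\ge c\sqrt n\,C$, and Lemma 2 finishes the proof. ∎

### 4.3 Two Receivers

**Theorem 3.** For the budget $\mathcal B(\rho_r,\rho_w,\rho)$ and every $K\ge2$,
$$\mathsf C_K\le1-\rho-\frac\tau3,\qquad\text{where }\ \tau=\min\Big\{\rho_r+\rho_w-\rho,\ \frac{\rho_r}2,\ \frac{\rho-\rho_r}2,\ \frac{1-\rho}2\Big\}.$$

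The proof, in Appendix A.4, places Sun's instance [15, Theorem 7] inside a $2$-pattern.

## 5 An Optimal $(0,\delta)$-Protocol for Many Receivers

Fix a budget $\mathcal B$ with $s=s(\mathcal B)<1$. The alphabet is $\Sigma=\mathbb F_q^{u+1}$, where $u(1-s)\ge2$ and $q>uN$. We describe the two building blocks and then the protocol.

### 5.1 Universal Hash Family

For $\alpha\in\mathbb F_q$ and $x=(x_0,\dots,x_u)\in\Sigma$, let
$$\mathsf{hash}_\alpha(x)=x_0+x_1\alpha+\dots+x_u\alpha^u.$$
Two distinct symbols collide for at most $u$ values of $\alpha$. For fixed $\alpha$ and uniform $x$, the hash value is independent of $(x_1,\dots,x_u)$.

### 5.2 Weighted Ramp Scheme

Given sets $J_1,\dots,J_K\subseteq[N]$, call $R\subseteq[N]$ *consistent* if $\frac1N(|R|,|J_k|,|J_k\setminus R|)\in\mathcal B$ for all $k$. Write $G_k=[N]\setminus J_k$ and
$$\ell=\lfloor(u(1-s)-1)N\rfloor.$$

**Lemma 5.** If a consistent set exists, there are integers $w_1,\dots,w_N\in[0,u]$ such that
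$$w(G_k)-w(R)\ge\ell\qquad\text{for all }k\text{ and all consistent }R.$$
If $\mathcal B$ is a fixed rational polytope, they can be computed from $J_1,\dots,J_K$ in polynomial time.

The proof is in Appendix B.1.

Let $T=\min_kw(G_k)$, and fix distinct nonzero points $z_{i,j}\in\mathbb F_q$ for $i\in[N]$ and $j\in[u]$. To share a message $(m_0,\dots,m_{\ell-1})\in\mathbb F_q^\ell$, choose a uniform polynomial $r$ of degree less than $T-\ell$ and put
$$f(z)=m_0+\dots+m_{\ell-1}z^{\ell-1}+z^\ell r(z).$$
The share of position $i$ is $(f(z_{i,j}))_{1\le j\le w_i}$.

Each $G_k$ holds at least $T$ values, which determine $f$. A consistent $R$ holds at most $T-\ell$ values. These are uniform and independent, whatever the message is.

### 5.3 Broadcast $\mathsf{AWTP_{PD}}$ Protocol

> **Stage 1: Alice → receivers, over AWTP.** Alice sends uniform independent symbols $X_1,\dots,X_N\in\Sigma$, where $X_i=(X_{i,0},\dots,X_{i,u})$. Receiver $k$ obtains $Y^k_1,\dots,Y^k_N$.
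>
> **Stage 2: receivers → Alice, over PD.** The receivers speak once each, in order. Receiver 1 chooses a uniform $\alpha\in\mathbb F_q$ and includes it in his message. Receiver $k$ publishes $\mathsf{hash}_\alpha(Y_i^k)$ for all $i$.
>
> **Stage 3: Alice → receivers, over PD.** Alice sets $J_k=\{i:\mathsf{hash}_\alpha(Y^k_i)\ne\mathsf{hash}_\alpha(X_i)\}$. From these sets she computes the weights of Lemma 5 by a fixed rule, and she chooses $f$ as in Section 5.2. She publishes the sets $J_k$, the weights, and the values $f(z_{i,j})+X_{i,j}$ for $i\in[N]$ and $1\le j\le w_i$.
>
> **Decoding.** Receiver $k$ subtracts $Y^k_{i,j}$ from the published values with $i\notin J_k$ and interpolates $f$.

We always have $J_k\subseteq W_k$. Hence Eve's actual read set is consistent, and Lemma 5 applies in every execution.

**Lemma 6.** The protocol has perfect secrecy.

**Lemma 7.** The probability that some receiver decodes incorrectly is at most $KNu/q$.

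The proofs are in Appendices B.2 and B.3.

**Theorem 4.** For all $K$ and $N$, and all $0<\xi<1-s(\mathcal B)$ and $0<\delta<1$, there is a $(0,\delta)$-protocol of rate at least $1-s(\mathcal B)-\xi$. It uses one AWTP invocation and one public message from each party, and
$$\log|\Sigma|=O\Big(\frac1\xi\log\frac{2KN}{\xi\delta}\Big).$$
For a fixed rational polytope $\mathcal B$, it runs in time polynomial in $K$, $N$ and $\log|\Sigma|$.

*Proof.* Take $u=\lceil3/\xi\rceil$, and let $q$ be the least power of two above $KNu/\delta$. Lemmas 6 and 7 give secrecy and reliability. The rate is
$$\frac{\ell}{(u+1)N}\ge\frac{u(1-s)-2}{u+1}\ge1-s-\frac3{u+1}.$$
Apart from finding the weights, the parties only evaluate and interpolate polynomials. ∎

**Corollary 1.** For every budget, $\lim_{K\to\infty}\mathsf C_K(\mathcal B)=1-s(\mathcal B)$. In particular (1) holds, and the limit for $\mathcal B^\cup(\rho)$ is $\max\{0,1-4\rho/3\}$.

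*Proof.* Combine Theorems 1 and 4 with Lemma 1. ∎

**Corollary 2.** For the budget $\mathcal B(\rho_r,\rho_w,\rho)$ and any $K\ge2$, we have $\mathsf C_K=1-\rho$ if and only if $\rho\in\{\rho_r,\ \rho_r+\rho_w,\ 1\}$.

*Proof.* These are exactly the cases with $\tau=0$ in Theorem 3, because $\rho_r=0$ forces $\rho=\rho_r+\rho_w$. In each case one of the terms in (1) equals $1-\rho$, so $\mathsf C_K\ge1-s(\mathcal B)\ge1-\rho$. ∎

## 6 Broadcast $\mathsf{AWTP_{PD}}$ Protocols and Secret Sharing

**Definition 6.** A *$\gamma$-gap structure* on $N$ parties is a pair of nonempty families $\mathcal G,\mathcal R$ of subsets of $[N]$ with $|G\setminus R|\ge\gamma N$ for all $G\in\mathcal G$ and $R\in\mathcal R$.

A *scheme* for it consists of finite random variables $M,X_1,\dots,X_N$ with $\mathsf H(M)>0$, such that $\mathsf H(M|X_G)=0$ for $G\in\mathcal G$ and $\mathsf H(M|X_R)=\mathsf H(M)$ for $R\in\mathcal R$. Its *rate* is $\mathsf H(M)/(N\max_i\mathsf H(X_i))$.

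Let $\mathsf R_N(\gamma)$ be the minimum, over all $\gamma$-gap structures, of the supremum of the rates of their schemes.

### 6.1 The Threshold at Gap $1/4$

**Theorem 5.** Fix $0<\gamma\le1$.

1. We have $\mathsf R_N(\gamma)\ge\max\{0,(4\gamma-1)/3\}$ for every $N$, and $\mathsf R_N(\gamma)$ tends to this value as $N\to\infty$.
2. If $\gamma<1/4$, there is $c>0$ such that for all large $N$ some $\gamma$-gap structure forces $\sum_i\mathsf H(X_i)\ge c\sqrt N\,\mathsf H(M)$ in every scheme.

The proof is in Appendix C.1.

### 6.2 Comparison with Known Results

The table lists large-alphabet capacities. All rows except the third refer to the parameters $(\rho_r,\rho_w,\rho)$.

| Work | Channel | Discussion | Receivers | Capacity |
|---|---|---|---|---|
| [16] | AWTP | no | $1$ | $\max\{0,1-\rho_r-\rho_w\}$ |
| [17] | AWTP | yes | $1$ | $1-\rho$ |
| [7] | independent erasures | yes | any $K$ | same as for $K=1$ |
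| Theorem 3, using [15] | AWTP | yes | $K\ge2$ | at most $1-\rho-\tau/3$ |
| Corollary 1 | AWTP | yes | $K\to\infty$ | formula (1) |

Our upper bounds converge only as a power of $1/\log K$. The next statement shows what a much faster decay in Theorem 2 would entail.

**Proposition 1.** Consider the budget $\mathcal B(\rho_r,\rho_w,\rho)$ with $\rho<1$. Let $K\ge2$ and $d=\lceil\ln(2K)/(1-\rho)\rceil$. Suppose that, for some $b$, every monotone access structure on $d$ parties has a perfect secret sharing scheme with $b$-bit secrets and shares of at most $\sigma b$ bits. Then $\mathsf C_K\ge1/(2d\sigma)$.

The proof is in Appendix C.2.

Suppose that for even one channel with $\rho<1$, the capacity $\mathsf C_K$ tends to zero faster than every power of $1/\log K$. Then no polynomial in $d$ bounds the share-to-secret ratio of general access structures. The best lower bound on this ratio known to us is $\Omega(d/\log d)$ [6].

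## 7 Conclusion

Public discussion gives a single receiver the rate $1-\rho$. We determined the large-alphabet rate that can be kept for arbitrarily many receivers. A weighted ramp scheme attains it, and further interaction does not improve it in the limit. The same analysis shows that $1/4$ is the threshold gap for constant-rate secret sharing.

Outside the cases of Corollary 2, we do not know $\mathsf C_K$ exactly for fixed $K\ge2$. Our construction needs a large alphabet, so the limit over a fixed alphabet is also open. Finally, we do not know the true worst-case total share size for gaps $\gamma\le1/4$.

## A Proofs for Section 4

### A.1 Proof of Lemma 2

Take a sequence of protocols as in Definition 4 with limiting rate above $C$. Restrict each message set to size $\lceil|\Sigma|^{CN}\rceil$, which preserves secrecy and reliability. Let the message $M$ be uniform. Assign sets $W_1,\dots,W_K\in\mathcal W$ to the receivers so that every member of $\mathcal W$ is used, and put $G_k=[n]\setminus W_k$.

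Cut the $j$-th codeword into blocks $1,\dots,n$ of lengths $\lfloor\mu_iN_j\rfloor$, and call the remainder block $0$. Let $X_i$ collect the symbols sent in block $i$ over all invocations. Then $X_i$ has at most $\mu_iN$ symbols for $i\ge1$, and $X_0$ has at most $\mu_0N+n\ell_c$ symbols. Let $D$ be the public transcript.

For a legal $R$, the adversary $\mathsf{Adv}_R$ reads the blocks in $R$. For each $k$ she adds fresh uniform noise to receiver $k$'s copy of the blocks in $W_k$. She is within budget because $\mathcal B$ is closed under decreasing coordinates. The joint law of $(M,X_0,\dots,X_n,D)$ does not depend on $R$.

*Reliability.* The symbols received in jammed blocks are uniform and independent of the past, so they may be sampled in advance. Let $\omega_k$ consist of these symbols for receiver $k$, together with his coins. Then
$$\Pr[m,x,d,\omega_1,\dots,\omega_K]=A(m,x,d)\prod_{k=1}^KB_k(x_0,x_{G_k},d,\omega_k).$$
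Here $A$ is the probability that $M=m$ and that Alice, when fed the receivers' messages in $d$, sends $x$ and her own messages in $d$. The factor $B_k$ is $\Pr[\omega_k]$ times the indicator that receiver $k$ sends his messages in $d$.

It follows that $\omega_k$ is independent of $M$ given $(X_0,X_{G_k},D)$. Receiver $k$ decodes from these variables and $\omega_k$, so Fano's inequality gives
$$\mathsf H(M|X_0X_{G_k}D)=\mathsf H(M|X_0X_{G_k}D\,\omega_k)\le1+\delta\log|\mathcal M|.\tag{7}$$

*Secrecy.* The variable $V=(X_R,D)$ is part of the view of $\mathsf{Adv}_R$. Hence $\mathbf{SD}((M,V),(M',V))\le\epsilon$, where $M'$ is uniform and independent of $V$. Couple $M$ and $M'$ given $V$ so that $\Pr[M\ne M']\le\epsilon$. By Fano's inequality,
$$\log|\mathcal M|=\mathsf H(M'|V)\le\mathsf H(M|V)+\mathsf H(M'|M)\le\mathsf H(M|V)+1+\epsilon\log|\mathcal M|.$$
Therefore
$$\mathsf H(M|X_0X_RD)\ge(1-\epsilon)\log|\mathcal M|-1-(\mu_0N+n\ell_c)\log|\Sigma|.\tag{8}$$

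Consider the entropies of subsets of $\{X_1,\dots,X_n,M\}$, conditioned on $(X_0,D)$ and divided by $N\log|\Sigma|$. They form a bounded sequence of polymatroids. Let $h$ be the limit of a convergent subsequence. It satisfies (P1) by the sizes of the blocks and of the message set, (P2) by (7), and (P3) by (8) and $\ell_c/N\to0$. ∎

### A.2 Proof of Lemma 3

(a) Each value of $\mathbf G_t$ has the form $\{i:U_i(\xi)-c\le0\}$ with $(\xi,c)\in\mathbb R^\Delta$. Let $\mathcal H$ be the family of all such sets. The functions $i\mapsto U_i(\xi)-c$ form a vector space of dimension at most $\Delta$, so $\mathcal H$ has VC dimension at most $\Delta$. The Sauer–Shelah lemma gives
$$|\mathcal H|\le\sum_{j\le\Delta}\binom nj\le(en/\Delta)^\Delta.$$

(b) Let $Z,Z'$ be independent centered Gaussian vectors with unit variances and covariances $\Gamma_{ij}\le\Gamma'_{ij}$. We first show that
$$\mathbb E\,g(\{i:Z'_i\le\theta\})\le\mathbb E\,g(\{i:Z_i\le\theta\}).\tag{9}$$

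Let $\tilde g$ be the multilinear extension of $g$ to $[0,1]^n$. Submodularity gives $\partial_i\partial_j\tilde g\le0$ for $i\ne j$. Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ up to $\theta$ and to $0$ from $\theta+\beta$ on. Put $\Psi(z)=\tilde g(\chi(z_1),\dots,\chi(z_n))$. For $i\ne j$,
$$\partial_i\partial_j\Psi=\chi'(z_i)\chi'(z_j)\,\partial_i\partial_j\tilde g\le0.$$
The Gaussian interpolation formula gives
$$\mathbb E\Psi(Z')-\mathbb E\Psi(Z)=\frac12\int_0^1\sum_{i\ne j}(\Gamma'_{ij}-\Gamma_{ij})\,\mathbb E\,\partial_i\partial_j\Psi\big(\sqrt{1-v}\,Z+\sqrt v\,Z'\big)\,dv\le0.$$
Letting $\beta\downarrow0$ proves (9) by bounded convergence.

Two distinct polynomials $\pi_i,\pi_j$ agree in at most three points, so $0\le\mathbb E\,U_iU_j\le\kappa$. Also $\mathbb E\,U_i^2=1$. The vector defining $\mathbf G_t$ thus has unit variances and off-diagonal covariances in $[t,t+\kappa]$. The vectors defining $\mathbf R_t$ and $\mathbf R_{t+\kappa}$ have off-diagonal covariances exactly $t$ and $t+\kappa$. Two applications of (9) prove (b).

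(c) Fix $i$ and put $\zeta'=\sqrt t\,\zeta_0+\sqrt{1-t}\,\zeta_i$. The Gaussians $A=(\zeta'+\zeta_i)/2$ and $B=(\zeta'-\zeta_i)/2$ are independent. Their variances satisfy
$$\operatorname{Var}A=\frac{1+\sqrt{1-t}}2\ge\frac12,\qquad\operatorname{Var}B=\frac{1-\sqrt{1-t}}2\le\frac t2.$$
If $i\in\mathbf R_t\triangle\mathbf R_0$, then $|A-\theta|\le|B|$. The density of $A$ is at most $1/\sqrt\pi$, so this event has probability at most $2\,\mathbb E|B|/\sqrt\pi\le\sqrt t$. Now sum over $i$.

(d) The function $S\mapsto-\big||S|-pn\big|$ is concave in $|S|$, hence submodular. By (b) and (c),
$$\mathbb E\big||\mathbf G_t|-pn\big|\le\mathbb E\big||\mathbf R_{t+\kappa}|-pn\big|\le n\sqrt{t+\kappa}+\mathbb E\big||\mathbf R_0|-pn\big|.$$
The last term is at most $\sqrt{np(1-p)}\le\sqrt n$. ∎

### A.3 Proof of Lemma 4

Choose $a\in(0,1)$ with $a\ln(e/a)\le\nu^2$. For large $n$ there is a prime $m$ with $m\ge\sqrt{an}/3$ and $m^2+1\le an$, and then also $n\le m^4$. Use the construction of Step 2 with these $m$ and $n$. Since $(en/x)^x$ increases on $(0,n]$, Lemma 3(a) gives $|\mathcal H|\le(e/a)^{an}\le e^{\nu^2n}$. Define
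$$\mathcal G=\big\{G\in\mathcal H:\big||G|-pn\big|\le\nu n\big\},$$
$$\mathcal R=\big\{R\subseteq[n]:\big||R\cap S|-p|S|\big|\le2\nu n\text{ for all }S\in\mathcal G\cup\{[n]\}\big\}.$$
Property 1 follows directly from these definitions.

Put $t_0=\nu^2/64$. By Hoeffding's inequality, $\mathbf R_0$ satisfies the conditions defining $\mathcal R$ with $\nu n$ in place of $2\nu n$, except with probability
$$2(e^{\nu^2n}+1)e^{-2\nu^2n}\le1/8$$
for large $n$. For $t\le t_0$, Lemma 3(c) and Markov's inequality give $\Pr[|\mathbf R_t\triangle\mathbf R_0|>\nu n]\le1/8$. Hence
$$\Pr[\mathbf R_t\in\mathcal R]\ge3/4\qquad(t\le t_0).$$
Similarly, Lemma 3(d) and Markov's inequality give, for large $n$,
$$\Pr[\mathbf G_t\notin\mathcal G]\le\frac18+\frac1{\nu\sqrt n}\le\frac14\qquad(t+\kappa\le t_0).$$
In particular both families are nonempty.

Let $h$ be as in Property 2. Put $g(S)=h(SM)$ and $\phi=g-h$, so that $0\le\phi\le h(M)$. For $t+\kappa\le t_0$, the two probability bounds give $\mathbb E\,\phi(\mathbf R_{t+\kappa})\ge\frac34h(M)$ and $\mathbb E\,\phi(\mathbf G_t)\le\frac14h(M)$. Applying Lemma 3(b) to $g$ and to $h$,
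$$\begin{aligned}
\tfrac12h(M)&\le\mathbb E\,\phi(\mathbf R_{t+\kappa})-\mathbb E\,\phi(\mathbf G_t)\\
&=\big[\mathbb E\,g(\mathbf R_{t+\kappa})-\mathbb E\,g(\mathbf G_t)\big]+\mathbb E\,h(\mathbf G_t)-\mathbb E\,h(\mathbf R_{t+\kappa})\\
&\le\mathbb E\,h(\mathbf R_t)-\mathbb E\,h(\mathbf R_{t+\kappa}).
\end{aligned}$$
Sum over $t=0,\kappa,\dots,(L-1)\kappa$, where $L=\lfloor t_0/\kappa\rfloor=\Omega(\sqrt n)$. The right side telescopes, and so
$$\tfrac L2\,h(M)\le\mathbb E\,h(\mathbf R_0)\le\sum_{i=1}^nh(i).\qquad∎$$

### A.4 Proof of Theorem 3

Use eight blocks. Block $A$ has weight $\rho_r-2\tau$, block $B$ has weight $\rho-\rho_r-2\tau$, and blocks $P,P',Q,Q',Y,Z$ have weight $\tau$ each. Then $\mu_0=1-\rho-2\tau\ge0$.

Let $\mathcal W=\{BYQQ',\ BYPP'\}$. Both sets have weight $\rho-\rho_r+\tau\le\rho_w$. Each of $AYZ$, $APQ$ and $AP'Q$ has weight $\rho_r$ and leaves weight exactly $\rho-\rho_r$ of each write set unread. So these three sets are legal.

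Suppose the pattern supports rate $C$ through $h$. Put $v=C-\mu_0$ and $\bar h(\cdot)=h(\cdot|AZ)$. Conditions (P1)–(P3) give
$$\bar h(M)\ge v,\qquad\bar h(M|PQ),\ \bar h(M|P'Q)\ge v-\tau,\qquad\bar h(M|PP')=\bar h(M|QQ')=0.$$
In particular $\bar h(MPP'|Q)=\bar h(PP'|Q)$, and therefore
$$\begin{aligned}
2(v-\tau)&\le\bar h(MP|Q)+\bar h(MP'|Q)-\bar h(P|Q)-\bar h(P'|Q)\\
&\le2\bar h(MPP'|Q)-\bar h(PP'|Q)\\
&=\bar h(PP'|Q)\ \le\ \bar h(M|Q)+\bar h(PP'|M).
\end{aligned}$$
Now $\bar h(M|Q)\le\bar h(Q')\le\tau$, and $\bar h(PP'|M)=\bar h(PP')-\bar h(M)\le2\tau-v$. Hence $3v\le5\tau$, that is, $C\le1-\rho-\tau/3$. Apply Lemma 2. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5

For $x,y\in[0,1]^N$ put
$$\Phi(x,y)=\frac1N\sum_{i=1}^N\big(x_i,\ y_i,\ y_i(1-x_i)\big).$$
We first show that
$$\Phi(x,y)\in\mathcal B\quad\Longrightarrow\quad v:=\frac1N\sum_i\min\{1,x_i+y_i\}\le s.\tag{10}$$

Assume $v>0$. Let $y'_i=\min\{y_i,1-x_i\}$, and let bars denote averages over $i$, so that $v=\bar x+\bar y'$. We have
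$$(1-x_i)(x_i+y'_i)-y'_i=x_i(1-x_i-y'_i)\ge0.$$
Thus $y'_i\le\sqrt{x_i+y'_i}\,\sqrt{y'_i(1-x_i)}$, and the Cauchy–Schwarz inequality gives
$$(\bar y')^2\le v\cdot\frac1N\sum_iy'_i(1-x_i).$$
With $p=\bar x/v$, the triple
$$v\cdot(p,1-p,(1-p)^2)=\big(\bar x,\ \bar y',\ (\bar y')^2/v\big)$$
is coordinatewise at most $\Phi(x,y)$. It therefore lies in $\mathcal B$. Since $v\le1$, definition (2) gives $v\le s$, which proves (10).

Now let
$$\mathcal P=\{x\in[0,1]^N:\Phi(x,\mathbf 1_{J_k})\in\mathcal B\text{ for all }k\},\qquad\mathcal Q=\operatorname{conv}\{\mathbf 1_{J_1},\dots,\mathbf 1_{J_K}\}.$$
The map $\Phi$ is affine in each argument separately. So $\mathcal P$ is compact and convex, and $\Phi(x,y)\in\mathcal B$ on all of $\mathcal P\times\mathcal Q$. The set $\mathcal P$ contains $\mathbf 1_R$ for every consistent $R$, and in particular it is nonempty. By the minimax theorem and (10),
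$$\max_{\lambda\in[0,1]^N}\ \min_{(x,y)\in\mathcal P\times\mathcal Q}\ \sum_i\lambda_i(1-y_i-x_i)=\min_{(x,y)\in\mathcal P\times\mathcal Q}\ \sum_i\max\{0,1-y_i-x_i\}\ge(1-s)N.$$

A maximizer $\lambda$ thus satisfies $\lambda(G_k)-\lambda(R)\ge(1-s)N$ for all $k$ and all consistent $R$. Put $w_i=\lfloor u\lambda_i\rfloor$. Then
$$w(G_k)-w(R)\ge u(1-s)N-N\ge\ell.$$

Finally, $\lambda$ maximizes $\min_k\lambda(G_k)-\max_{x\in\mathcal P}\lambda\cdot x$. When $\mathcal B$ is a fixed rational polytope, replace the inner maximum by its dual program. This gives a single linear program with $O(N+K)$ variables and constraints. ∎

### B.2 Proof of Lemma 6

Fix Eve's coins and condition on her view of Stage 1. This fixes $R$, the symbols $X_R$ and all error vectors. Her choices depend only on symbols she has read, so the symbols outside $R$ are still uniform and independent.

Condition further on $\alpha$ and on all the values $\mathsf{hash}_\alpha(X_i)$. The pads $X_{i,j}$ with $i\notin R$ and $j\ge1$ remain uniform and independent. The hash is linear, so the messages of Stage 2 are now fixed, and with them the sets $J_k$ and the weights. The law of everything conditioned on is the same for all messages.

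The set $R$ is consistent, so $w(R)\le T-\ell$ by Lemma 5. Hence the values $f(z_{i,j})$ with $i\in R$ and $j\le w_i$ are uniform and independent. Every other value of $f$ is masked by its own uniform pad. The field elements published in Stage 3 are therefore jointly uniform, whatever the message is. ∎

### B.3 Proof of Lemma 7

The key $\alpha$ is chosen after the errors are fixed. For each pair $(k,i)$ with $Y^k_i\ne X_i$, the hash values agree with probability at most $u/q$. So, except with probability $KNu/q$, we have $Y_i^k=X_i$ for all $k$ and all $i\notin J_k$. Each receiver then holds at least $T$ correct values of $f$ and recovers the message. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 5

Use the budget $\mathcal B^\cup(1-\gamma)$. By Lemma 1, $1-s=\max\{0,(4\gamma-1)/3\}$.

*Part 1, lower bound.* We may assume $s<1$. Let the sets $J_k$ be the complements of the authorized sets. Every $R\in\mathcal R$ is consistent, since
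$$|R|+|J_k\setminus R|=N-|G_k\setminus R|\le(1-\gamma)N.$$
With a uniform secret, the scheme of Section 5.2 has rate at least $\ell/(uN)$. This tends to $1-s$ as $u\to\infty$.

*Part 1, upper bound.* Fix $\xi>0$. By Step 3 of the proof of Theorem 1, and in particular (6), some pattern $(\mu,\mathcal W)$ on a set $[n]$ supports no rate above $1-s+\xi$.

Divide the $N$ parties into blocks of sizes $\lfloor\mu_iN\rfloor$ and a remainder, block $0$, of size at most $\mu_0N+n$. For each $W\in\mathcal W$, authorize the set of all parties outside the blocks of $W$. For each legal $R$, forbid the union of the blocks of $R$. This is a $\gamma$-gap structure.

Suppose that for infinitely many $N$ it has a scheme of rate at least $C>0$. Take the joint entropies of the blocks and the secret, conditioned on block $0$, and multiply them by $C/\mathsf H(M)$. After this scaling each share has entropy at most $1/N$. The resulting polymatroid satisfies (P1), (P2), and $h(M|R)\ge C-\mu_0-n/N$ for legal $R$. A convergent subsequence shows that the pattern supports $C$. Hence $\limsup_N\mathsf R_N(\gamma)\le1-s+\xi$, and $\xi$ was arbitrary.

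*Part 2.* Apply Lemma 4 with $n=N$, $p=1/2$ and $\nu=(1/4-\gamma)/4$. Property 1 gives
$$|G\setminus R|=|G|-|G\cap R|\ge(1/4-4\nu)N=\gamma N.$$
Property 2, applied to the entropy function of a scheme, is the claimed bound. ∎

### C.2 Proof of Proposition 1

Run Stages 1 and 2 of the protocol with $u=\lceil\sigma dN^{d-1}\rceil$. Take $q$ to be a power of $2^b$ larger than both $N^d$ and $KN^2u$. Put $G_k=[N]\setminus J_k$. In every execution, $|G_k\setminus R|\ge(1-\rho)N$ for all $k$.

Alice encodes a message of $\lceil N^d/2\rceil$ field elements as the low coefficients of an otherwise uniform polynomial of degree less than $N^d$. Its values at $N^d$ distinct nonzero points are the *pieces*, which we index by the tuples $I\in[N]^d$. All the pieces together determine the message, and any $\lfloor N^d/2\rfloor$ of them are uniform and independent.

She shares piece $I$ among $d$ slots, $b$ bits at a time and with independent randomness. The access structure is the one generated by the sets $\{j\in[d]:I_j\in G_k\}$ for $k\in[K]$. If one of these sets is empty, she simply publishes the piece. Otherwise she publishes the share of each slot $j$, masked with fresh pad bits from position $I_j$. She also publishes the sets $J_k$. Each position masks at most $dN^{d-1}$ shares, so its $u$ pad symbols suffice.

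As in Lemma 7, except with probability $KNu/q\le1/N$, every receiver recovers every piece.

As in Lemma 6, Eve learns only the published pieces and the shares of the slots with $I_j\in R$. Piece $I$ is published, or her slots are authorized for it, only if the tuple $I$ avoids $G_k\setminus R$ for some $k$. The fraction of such tuples is at most
$$K\rho^d\le Ke^{-(1-\rho)d}\le\tfrac12 .$$
The law of her view therefore depends on at most $\lfloor N^d/2\rfloor$ pieces, and secrecy is perfect.

The rate is at least $N^d/(2N(u+1))$. Since $d\ge2$, this tends to $1/(2d\sigma)$ as $N\to\infty$. ∎
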